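\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\xs}{x^\star}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\Dec}{\mathtt{Decode}}

\title{Sharp exact recovery threshold for Euclidean random graphs\\ with polynomially many communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
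\maketitle

\begin{abstract}
We study label recovery in the Geometric Hidden Community Model (GHCM), where the points of a Poisson process carry hidden labels and each nearby pair yields a noisy observation. For two communities, Gaudio and Guan showed that the Chernoff--Hellinger (CH) divergence gives the exact recovery threshold without a ``distinctness-of-distributions'' assumption. The known results for more communities keep their number fixed and restrict the distributions. We determine the threshold in every dimension $d\ge2$ for up to $n^{\alpha}$ communities of prior mass at least $n^{-\alpha}$, where $\alpha>0$ depends only on the dimension and the intensity. The distributions are arbitrary and may vary with $n$. The threshold is the point where the error exponent of the genie-aided estimator equals one. It coincides with the CH threshold when all masses are $n^{-o(1)}$, and beyond that range the CH criterion can fail in either direction. Our two-phase algorithm takes linear time for boundedly many communities, polynomial time for $\exp(O(\sqrt{\log n}))$ communities, and quasi-polynomial time in general.
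\end{abstract}

\section{Introduction}

In community detection, group synchronization and submatrix localization, one infers hidden vertex labels from independent measurements on pairs of vertices. A benchmark for such problems is the \emph{genie-aided estimator}, which labels one vertex after being told all other labels. In the Stochastic Block Model (SBM), all $n$ labels can be recovered essentially as soon as this estimator errs with probability below $1/n$ \cite{AS}. This principle is known as local-to-global amplification \cite{Abbe}.

In spatial networks, measurements are available only between nearby vertices. Sankararaman and Baccelli \cite{SB} introduced the Geometric SBM to describe this setting, and its information-theoretic (IT) threshold for exact recovery was found in \cite{ABS,GNW}. Gaudio, Guan, Niu and Wei \cite{ghcm} allowed general measurements in their Geometric Hidden Community Model (GHCM). They proved impossibility below a Chernoff--Hellinger (CH) threshold, and achievability above it under two assumptions on the distributions. Gaudio and Guan \cite{GG} removed one of these, distinctness, for two communities. Later work treated distance-dependent measurements \cite{GJ} and weakened distinctness for any fixed number of communities \cite{HOS}.

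In all of these works, a typical neighborhood contains many members of every community. In this paper, we allow polynomially many communities, so that almost all of them may be absent from any given neighborhood. We prove that local-to-global amplification continues to hold, with no assumption on the measurement distributions. The resulting IT threshold is in general different from the CH threshold, and we identify the range of community sizes in which the two always agree.

\section{Model and Main Results}

We begin with the model of \cite{ghcm}. The intensity $\lambda>0$ and the dimension $d\ge2$ are fixed, but \emph{$k$, $\pi$ and $P$ may depend on $n$}.

\begin{definition}[Geometric Hidden Community Model]
Let $k\ge2$, let $\pi$ be a probability vector on $[k]$, and let $P_{ij}=P_{ji}$, $i,j\in[k]$, be probability measures on $\R$, with densities $p_{ij}$ relative to a common measure. A graph $G\sim\mathrm{GHCM}(\lambda,n,\pi,P,d)$ is generated as follows.
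\begin{enumerate}
\item The vertex set $V$ is a Poisson process of intensity $\lambda$ on the $d$-dimensional torus of side $n^{1/d}$.
\item The vertices receive independent labels $\xs(u)\sim\pi$.
\item Two vertices are \emph{visible} to each other if their toroidal distance is at most $(\log n)^{1/d}$. Each visible pair independently yields an observation $Y_{uv}\sim P_{\xs(u),\xs(v)}$.
\end{enumerate}
\end{definition}

An estimator $\widetilde x$ is given the parameters, the locations and the observations. It achieves \emph{exact recovery} if, with high probability, $\widetilde x=\sigma\circ\xs$ for some permutation $\sigma$ of $[k]$. It achieves \emph{almost exact recovery} if, with high probability, this equality holds on all but a vanishing fraction of $V$. In \cite{ghcm,GG}, $\sigma$ must be \emph{permissible}, meaning that it preserves $\pi$ and $P$. The permutation produced by our algorithm preserves them up to a polynomially small error, and it is permissible whenever $(k,\pi,P)$ does not depend on $n$. For such models our results therefore hold under the earlier definition too.

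Let $\nu_d$ be the volume of the unit ball, $\pi_{\min}=\min_i\pi_i$, and $\theta_i=(p_{i1},\dots,p_{ik})$. The CH divergence and its minimum are
\[
D_+(\theta_i,\theta_j)=1-\inf_{0<t<1}\kappa_{ij}(t),\qquad
\kappa_{ij}(t)=\sum_{l}\pi_l\int p_{il}^{\,t}\,p_{jl}^{\,1-t},\qquad
D=\min_{i\ne j}D_+(\theta_i,\theta_j).
\]
For fixed $(k,\pi,P)$, exact recovery is impossible when $\lambda\nu_dD<1$, and Conjecture 2.2 of \cite{ghcm} asserts that it is possible when $\lambda\nu_dD>1$. The following cases are known.
\begin{enumerate}
\item \cite{ghcm} assumes \emph{distinctness}, that is, $P_{ir}\ne P_{is}$ for all $i$ and $r\ne s$, together with bounded log-likelihood ratios or Gaussian observations. \cite{GJ} extends the bounded case to distance-dependent distributions.
\item \cite[Theorem 1]{GG} treats $k=2$ and $P_{11}\ne P_{12}=P_{22}$, again with a bounded log-likelihood ratio or Gaussian observations. It also gives almost exact recovery when $\pi_1\lambda\nu_d>1$.
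\item \cite[Theorem 3]{HOS} allows distance dependence and replaces distinctness by a witness-connectivity condition. It requires bounded log-likelihood ratios, and $P_{aa}\ne P_{bc}$ for all $a$ and $b\ne c$. Removing the boundedness assumption is posed there as an open problem.
\end{enumerate}

The CH divergence compares two labels at a time and ignores their own prior masses. With many communities, one has to consider the full test that the genie performs.

\begin{definition}[Genie exponent]\label{def:genie}
A \emph{sample} is a finite list of pairs $(z,y)\in[k]\times\R$. For $a\ge0$, draw $X\sim\pi$, and then draw a sample with $\mathrm{Poisson}(\lambda a\log n)$ conditionally independent entries $(Z,Y)$, where $Z\sim\pi$ and $Y\sim P_{XZ}$. Let $\err(a)$ be the least error probability of an estimator of $X$ from this sample. The \emph{genie exponent} is
\[
I_n=-\frac{\log\err(\nu_d)}{\log n}.
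\]
\end{definition}

Our main result places the IT threshold at $I_n=1$. Set
\begin{equation}\label{eq:alpha0}
r_0=\min\Big\{\frac14,\frac1{16\lambda\nu_d}\Big\},\qquad
\alpha_0=\alpha_0(d,\lambda)=\min\Big\{\frac{1}{800\,\nu_d(5\sqrt d)^d},\ \frac{(r_0/2)^d}{68}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $G\sim\mathrm{GHCM}(\lambda,n,\pi,P,d)$ with $d\ge2$ and $\pi_{\min}\ge n^{-\alpha_0}$. Thus $k$ may be as large as $n^{\alpha_0}$, and $P$ is arbitrary.
\begin{enumerate}
\item[(a)] If $\liminf I_n>1$, then Algorithm~\ref{alg:full} achieves exact recovery. With high probability its running time is
\[
nk(\log n)^{O(1)}+\sqrt n\,k^{O(\log k+\log\log n)},
\]
which is polynomial when $\log k=O(\sqrt{\log n})$. For bounded $k$, a variant runs in time $O(n\log n)$.
\item[(b)] If $\limsup I_n<1$, then every estimator recovers the labels up to a permutation with probability $o(1)$.
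\end{enumerate}
\end{theorem}

In the running time, a density evaluation has unit cost, the total variation distances between the $P_{ij}$ are part of the input, and the constants depend on $d$, $\lambda$ and the gap to the threshold. The genie exponent is related to the CH divergence as follows.

\begin{proposition}\label{prop:ch}
For all $a\ge0$ we have $\err(a)\le k\,n^{-\lambda aD}$. Moreover, uniformly in $(k,\pi,P)$,
\[
\lambda\nu_dD-\frac{\log k}{\log n}\ \le\ I_n\ \le\ \lambda\nu_dD+\frac{\log(1/\pi_{\min})}{\log n}+o(1).
\]
\end{proposition}

\begin{corollary}\label{cor:ch}
Let $d\ge2$ and $\pi_{\min}=n^{-o(1)}$. Exact recovery is possible if $\liminf\lambda\nu_dD>1$ and impossible if $\limsup\lambda\nu_dD<1$.
\end{corollary}

The special case of fixed parameters is the conjecture of \cite{ghcm} for $d\ge2$. The next two examples attain the two bounds on $I_n$. They show that neither half of Corollary~\ref{cor:ch} extends to $\pi_{\min}\ge n^{-\alpha}$ for any fixed $\alpha>0$. In both, $1/2\le\lambda\nu_d\le3$ and $0<\alpha\le\alpha_0(d,3/\nu_d)$, so Theorem~\ref{thm:main} applies.

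\begin{example}[Many communities raise the threshold]
Let the labels be uniform on $\mathbb F_2^{\,b}$ with $b=\lfloor\alpha\log_2n\rfloor$, and let $Y_{uv}=\langle\xs(u),\xs(v)\rangle\bmod2$. Then $D=1/2$. Given a sample of size $N$, each wrong label fits it with probability $2^{-N}$, and these events are pairwise independent. The second moment method gives $\err(\nu_d)\ge\frac14\E\min\{1,(k-1)2^{-N}\}$. Also,
\[
\E\big[2^{-N}\mathbf 1\{N\ge b\}\big]=n^{-\lambda\nu_d/2}\,\bP\big(\mathrm{Poisson}(\tfrac12\lambda\nu_d\log n)\ge b\big)=(1-o(1))\,n^{-\lambda\nu_d/2}.
\]
With Proposition~\ref{prop:ch}, this gives $I_n\to\lambda\nu_dD-\alpha$. The threshold is $\lambda\nu_dD=1+\alpha$.
\end{example}

\begin{example}[Rare communities lower the threshold]
Let $k=2$, $\pi_1=n^{-\alpha}$ and $Y_{uv}=\xs(u)+\xs(v)$. Then $D=1$, and the genie errs exactly when $X=1$ and the sample is empty. Hence $I_n=\lambda\nu_dD+\alpha$, and the threshold is $\lambda\nu_dD=1-\alpha$.
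\end{example}

Our second theorem removes the condition $\pi_1\lambda\nu_d>1$ from the almost exact recovery result of \cite{GG}. In particular, it applies to every fixed model with $D>0$ at every intensity.

\begin{theorem}\label{thm:almost}
Let $d\ge2$ and fix $\delta\in(0,1/2]$. If $\lambda\nu_dD\ge\delta$ and $\pi_{\min}\ge n^{-\alpha}$ with $\alpha=\delta/(400\,\nu_d(5\sqrt d)^d)$, then Phase I of Algorithm~\ref{alg:full} achieves almost exact recovery.
\end{theorem}

We keep the two-phase scheme of \cite{GNW,ghcm}: labels spread from an initial block and are then refined. The order of propagation depends on the data, as in \cite{GG}, and each step uses all labeled blocks in view, as in \cite{HOS}. Three further ingredients are needed.

First, a single block may miss most communities, so its labeling need not extend to the rest of the graph. We test each candidate labeling along a polynomially long chain. Second, one wrong label can change a likelihood by an unbounded factor. We use a decoder that is stable under a bounded number of deletions. Third, the connectivity argument of \cite{GG} is unavailable. In the second example above, the graph of visible pairs can be disconnected above the threshold. We instead use hypercontractivity \cite{NPY} to compare an obstruction to propagation with a failure of the genie.

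\section{Exact Recovery Algorithm for the GHCM with many communities}

Write $L=\log n$ and $\nu=\nu_d$. We divide all distances by $L^{1/d}$, so that $V$ has intensity $\lambda L$ and the visibility radius is $1$. Let $\Ball(y,r)$ denote a closed ball, $\TV$ the total variation distance, and $\Aff(P,Q)=\int\sqrt{pq}$ the Hellinger affinity. Recall that $1-\Aff\le\TV\le\sqrt{2(1-\Aff)}$. All statements are for large $n$.

The algorithm uses constants $\delta\in(0,1/2]$, $\alpha$, $\beta$ and $\gamma$ such that
\begin{equation}\label{eq:const}
\lambda\nu D\ge\delta,\qquad \pi_{\min}\ge n^{-\alpha},\qquad \beta=\frac{\delta}{40\,\nu(5\sqrt d)^d},\qquad 0<\gamma\le\alpha\le\frac\beta{10}.
\end{equation}
Then $k\le n^\alpha$, and $40\beta\le10^{-d}$ because $\nu\ge(2/\sqrt d)^d$. For Theorem~\ref{thm:almost}, take $\gamma=\alpha$. For Theorem~\ref{thm:main}(a), take $\delta=1/2$, $\alpha=\alpha_0$, and $\gamma$ small enough for the first inequality in
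\begin{equation}\label{eq:above}
I_n\ge1+5\gamma,\qquad \lambda\nu D\ge1-\alpha .
\end{equation}
The second then follows from Proposition~\ref{prop:ch}, so \eqref{eq:const} holds.

Partition the torus into equal cubes, called \emph{cells}, with side in $[1/(5\sqrt d),1/(4\sqrt d)]$. Their volume $\chi$ satisfies
\begin{equation}\label{eq:chi}
\lambda\chi D\ge40\beta.
\end{equation}
Divide each cell into $J^d$ equal cubes, called \emph{blocks}, where the constant $J$ is so large that
\begin{equation}\label{eq:J}
\varrho=1-\frac1{2J}\quad\text{satisfies}\quad(1+\lambda\nu)(1-\varrho^d)\le\gamma.
\end{equation}
Blocks have diameter at most $1/(4J)$. Let $N(B)$ be the set of blocks $B'\ne B$ such that all points of $B'$ are within distance $1$ of all points of $B$. Let $K$ be a constant bounding the number of blocks that meet a unit ball, and set
\[
M=\lceil4/\gamma\rceil,\qquad R=(2K+1)M.
\]
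For a region $U$, write $V(U)=V\cap U$.

\subsection{The decoder}

We first round the parameters, so that approximate symmetries become exact. Let $\zeta=n^{-2\beta}$. Join two of the distributions $P_{ij}$ if they are within $\zeta$ in total variation, and pick one representative from each connected component. Let $\bar P_{ij}$, with density $\bar p_{ij}$, be the representative for $P_{ij}$. Similarly, join $i$ and $j$ if $|\pi_i-\pi_j|\le\zeta$, and let $\bar\pi_i$ be the average of $\pi$ over the component of $i$. Then
\begin{equation}\label{eq:round}
\TV(P_{ij},\bar P_{ij})\le k^2\zeta\le n^{-\beta},\qquad|\bar\pi_i-\pi_i|\le k\zeta\le n^{-\beta}\pi_i.
\end{equation}
A \emph{symmetry} is a permutation $\sigma$ with $\bar\pi_{\sigma(i)}=\bar\pi_i$ and $\bar p_{\sigma(i)\sigma(j)}=\bar p_{ij}$ for all $i,j$. By \eqref{eq:round}, it preserves $\pi$ and $P$ up to an error $2n^{-\beta}$. For a fixed model, rounding changes nothing and symmetries are permissible.

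A \emph{rule} maps samples to $[k]\cup\{\bot\}$, where $\bot$ means that it abstains. For $\bs=((z_v,y_v))_v$, define the rule $\varphi$ by
\[
\varphi(\bs)=i\quad\text{if}\quad\bar\pi_i\prod_v\bar p_{iz_v}(y_v)>(1-n^{-\gamma})\sum_j\bar\pi_j\prod_v\bar p_{jz_v}(y_v),
\]
and $\varphi(\bs)=\bot$ if there is no such $i$. Write $\bs\setminus S$ for the sample with the entries indexed by $S$ deleted.

\begin{definition}[Stable rule]
Given a rule $\psi$ and an integer $r$, set $\psi^{(r)}(\bs)=i\in[k]$ if there is a set $S$ with $|S|\le r$ such that $\psi(\bs\setminus(S\cup S'))=i$ for every $S'$ with $|S'|\le r$. If there is no such label, set $\psi^{(r)}(\bs)=\bot$.
\end{definition}

At most one label qualifies, as one sees by deleting the union of two such sets $S$. Given a vertex $u$, a set $V'$ of vertices visible to it, and a labeling $x$ of $V'$, let
\[
\Dec(u,V',x)=\varphi^{(R)}\big(((x(v),Y_{uv}))_{v\in V'}\big).
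\]
The decoder is equivariant. Namely, if a permutation $\sigma$ satisfies $\bar\pi_{\sigma(i)}=\bar\pi_i$ and $\bar p_{\sigma(i),x'(v)}=\bar p_{i,x(v)}$ for all $i\in[k]$ and $v\in V'$, then, with $\sigma(\bot)=\bot$,
\begin{equation}\label{eq:equiv}
\Dec(u,V',x')=\sigma\big(\Dec(u,V',x)\big).
\end{equation}

\subsection{Phase I}

Phase I starts by labeling one cell (Algorithm~\ref{alg:seed}). Let $C_0,\dots,C_T$ be consecutive cells along a coordinate axis, where $T=\lfloor n^{10\beta}\rfloor$. They are distinct because $10\beta<1/d$. Put $V_t=V(C_t)$ for $t\ge1$, and let $V_0$ consist of
\[
m=\big\lceil(2\lambda\nu/\delta)\log(kL^2)\big\rceil
\]
vertices of $C_0$, chosen by location. For $t\ge3$, every vertex of $V_t$ is visible to all of $V_t^-=V_{t-2}\cup V_{t-1}$.

\begin{definition}
A labeling $x$ of $V_0\cup\dots\cup V_T$ is \emph{separating} if
\[
\prod_{v\in V_t}\Aff(P_{i,x(v)},P_{j,x(v)})\le n^{-5\beta}\qquad\text{for all }i\ne j\text{ and }1\le t\le T.
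\]
Its \emph{prediction} at time $t\ge3$ is the mixture $Q_t^x=\sum_i\pi_i\bigotimes_{v\in V_t^-}P_{i,x(v)}$, with density $q^x_t$. Its \emph{score} is
\[
\Lambda(x)=\prod_{t=3}^T\prod_{u\in V_t}q_t^x\big((Y_{uv})_{v\in V_t^-}\big).
\]
\end{definition}

\begin{algorithm}[ht]
\caption{\texttt{Seed}}\label{alg:seed}
\begin{algorithmic}[1]
\For{each $g\colon V_0\to[k]$}
\State Set $x^g=g$ on $V_0$. For $u\in V_1$, let $x^g(u)$ maximize $\prod_{v\in V_0}p_{i,g(v)}(Y_{uv})$ over $i$.
\State For $t=2,\dots,T$ and $u\in V_t$, set $x^g(u)=\Dec(u,V_{t-1},x^g)$, replacing $\bot$ by $1$.
\EndFor
\State Let $x'$ have the largest score among the separating labelings $x^g$. (Fail if there is none.)
\State Draw $\tau$ uniformly from $[T]$. Return $C_\tau$ and the restriction of $x'$ to $V_\tau$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:seed}
Under \eqref{eq:const}, with high probability there is a symmetry $\sigma$ such that $x'=\sigma\circ\xs$ on $V_\tau$.
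\end{proposition}

The labels then spread from $C_\tau$ (Algorithm~\ref{alg:full}). A block is declared \emph{finished} once the decoder abstains on at most $M$ of its vertices. Let $U_B$ denote the union of the currently finished blocks in $N(B)$. An unfinished block $B$ is tested at the start, and again whenever $U_B$ grows.

\begin{algorithm}[ht]
\caption{Exact recovery for the GHCM with many communities}\label{alg:full}
\begin{algorithmic}[1]
\Statex \textbf{Phase I:}
\State Run \texttt{Seed}. Set $\widehat x=x'$ on $V_\tau$ and $\widehat x=1$ elsewhere. Mark the blocks of $C_\tau$ finished.
\While{some unfinished $B$ has at most $M$ vertices $u$ with $\Dec(u,V(U_B),\widehat x)=\bot$}
\State For $u\in V(B)$, set $\widehat x(u)=\Dec(u,V(U_B),\widehat x)$, replacing $\bot$ by $1$.
\State Mark $B$ finished.
\EndWhile
\Statex \textbf{Phase II:}
\State For $u\in V$, set $\widetilde x(u)=\Dec\big(u,V(\Ball(u,1))\setminus\{u\},\widehat x\big)$, replacing $\bot$ by $1$.
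\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:all}
Under the hypotheses of Theorem~\ref{thm:main}(a), with high probability Phase I finishes every block, and $\widehat x$ differs from $\sigma\circ\xs$ on at most $2M$ vertices of each block.
\end{proposition}

\subsection{Phase II}

Phase II decodes each vertex from its whole neighborhood. By Proposition~\ref{prop:all}, only boundedly many of the labels it uses are wrong. We show that this costs at most a factor $n^{\gamma+o(1)}$ in the bound on the genie's error probability, which leaves room for a union bound over $V$.

Section~\ref{sec:almost} proves Propositions~\ref{prop:ch} and~\ref{prop:seed} and Theorem~\ref{thm:almost}. Section~\ref{sec:exact} proves Proposition~\ref{prop:all} and Theorem~\ref{thm:main}.

\section{Proof of almost exact recovery}\label{sec:almost}

\subsection{Proof of Proposition~\ref{prop:ch}}

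\begin{proof}
Let $\mu=\lambda aL$, and let $f_i$ be the density of the sample in Definition~\ref{def:genie} given $X=i$. Summing over the sample size gives $\int f_i^tf_j^{1-t}=e^{-\mu(1-\kappa_{ij}(t))}$. Hence
\[
\err(a)\le\sum_{i<j}\int\min\{\pi_if_i,\pi_jf_j\}\le\sum_{i<j}(\pi_i+\pi_j)e^{-\mu D}\le ke^{-\mu D}.
\]
This proves the first claim and the lower bound on $I_n$.

For the upper bound, take $a=\nu$ and a pair $i,j$ attaining $D$. Since $\err(\nu)\ge\pi_{\min}\int\min\{f_i,f_j\}$, it suffices to show that $\int\min\{f_i,f_j\}\ge\exp(-\mu D-3\mu^{3/4})$. We use exponential tilting, as in \cite{SGB}. Put $p(l,y)=\pi_lp_{il}(y)$, $q(l,y)=\pi_lp_{jl}(y)$, $\kappa=\kappa_{ij}$, and $\ell=\log(p/q)$ on $\{pq>0\}$. Let $\eta=\mu^{-1/4}$, and let $t$ minimize $\kappa$ on $[\eta,1-\eta]$. If $\Sigma$ is the sum of $\ell$ over a Poisson process of intensity $\mu p^tq^{1-t}$, then
\[
\int\min\{f_i,f_j\}=e^{-\mu(1-\kappa(t))}\,\E e^{-\omega(\Sigma)},\qquad\text{where }\omega(x)=\max\{tx,-(1-t)x\}.
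\]
We have $\E\Sigma=\mu\kappa'(t)$ and $\operatorname{Var}\Sigma=\mu\kappa''(t)$. Since $p^tq^{1-t}\le(p+q)e^{-\eta|\ell|}$, we get $\kappa''(t)\le2/\eta^2$, so $\E|\Sigma-\E\Sigma|\le\sqrt2\,\mu^{3/4}$.

If $t$ is interior, then $\E\Sigma=0$. If $t=\eta$, then $0\le\kappa'(t)\le\int_{\ell>0}p\,\ell e^{-\ell/2}\le1$, so $\omega(\E\Sigma)\le\eta\mu=\mu^{3/4}$. The case $t=1-\eta$ is symmetric. As $\omega$ is $1$-Lipschitz, $\E\omega(\Sigma)\le3\mu^{3/4}$ in all cases. Jensen's inequality and $1-\kappa(t)\le D$ complete the proof.
\end{proof}

We also record that $1-\kappa_{ij}$ is concave and nonnegative. Comparing its values at $t$, $1/2$ and $1-t$ gives
\begin{equation}\label{eq:half}
\sum_l\pi_l\Aff(P_{il},P_{jl})=\kappa_{ij}(1/2)\le1-D/2\qquad(i\ne j).
\end{equation}

\subsection{Analysis of the decoder}

Assume \eqref{eq:const} for the rest of this section.

\begin{lemma}\label{lem:stable}
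Let $\psi$ be a rule, and let $\bs,\bs'$ be samples of equal length that differ in at most $r$ entries.
\begin{enumerate}
\item[(a)] If $\psi(\bs\setminus S)=i$ whenever $|S|\le2r$, then $\psi^{(r)}(\bs')=i$.
\item[(b)] If $\psi^{(r)}(\bs')=i\in[k]$, then $\psi(\bs\setminus S)=i$ for some $S$ with $|S|\le2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the definition of $\psi^{(r)}$, use the set of differing entries as $S$ for (a), and as $S'$ for (b).
\end{proof}

Deletions are cheap for Poisson samples. Suppose $\bs$ has $N\sim\mathrm{Poisson}(\mu)$ i.i.d.\ entries and $F\ge0$. Since $\bP(N=l+j)\binom{l+j}{j}=\bP(N=l)\mu^j/j!$,
\begin{equation}\label{eq:delete}
\E\sum_{|S|\le r}F(\bs\setminus S)=\sum_{j=0}^r\frac{\mu^j}{j!}\,\E F(\bs).
\end{equation}

By \eqref{eq:round}, we may couple each $Y_{uv}$ with $\bar Y_{uv}\sim\bar P_{\xs(u),\xs(v)}$ so that they differ with probability at most $n^{-\beta}$, independently over pairs given the locations and labels. Let $\mathcal E$ be the event that every unit ball contains at most $\Delta L$ vertices, and that each $u$ has $Y_{uv}\ne\bar Y_{uv}$ for at most $M$ vertices $v$. For a large constant $\Delta$, the first condition holds with high probability by a Chernoff bound for each cell. Given this, the second fails with probability $O(n)(\Delta Ln^{-\beta})^M=o(1)$. Thus $\bP(\mathcal E)\to1$.

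\begin{definition}
Let $u\in V$ and $U\subset\Ball(u,1)$. The \emph{ideal sample} of $u$ on $U$ is $\bs=((\xs(v),\bar Y_{uv}))_{v\in V(U)\setminus\{u\}}$. We say that $U$ \emph{secures} $u$ if $\varphi(\bs\setminus S)=\xs(u)$ whenever $|S|\le2R$. We say that $U$ \emph{misleads} $u$ if $\varphi(\bs\setminus S)\notin\{\xs(u),\bot\}$ for some $S$ with $|S|\le2R$.
\end{definition}

These notions do not refer to the estimated labels, so they are unaffected by the adaptive order of the algorithm.

\begin{lemma}\label{lem:ideal}
Suppose $\mathcal E$ holds, $\sigma$ is a symmetry, and $x$ differs from $\sigma\circ\xs$ on at most $2KM$ vertices of $U\subset\Ball(u,1)$. Then $\Dec(u,V(U)\setminus\{u\},x)$ equals $\sigma(\xs(u))$ if $U$ secures $u$. It belongs to $\{\sigma(\xs(u)),\bot\}$ if $U$ does not mislead $u$.
\end{lemma}

\begin{proof}
By \eqref{eq:equiv}, we may assume that $\sigma$ is the identity. The decoder's input then differs from the ideal sample in at most $2KM+M=R$ entries, and Lemma~\ref{lem:stable} applies.
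\end{proof}

Let $W(U)\in\mathbb Z_{\ge0}^k$ count the vertices of each community in $U$. For $w\in\mathbb Z_{\ge0}^k$, let $\varepsilon(w)$ be the least error probability for estimating $X\sim\bar\pi$ from $w_l$ independent draws of $\bar P_{Xl}$ for each $l$. Put
\[
\varepsilon^*(w)=\max\{\varepsilon(w'):0\le w'\le w,\ \|w-w'\|_1\le2R\}.
\]
The function $\varepsilon$ is nonincreasing, since observations can be ignored. So is $\varepsilon^*$: if $w\le\tilde w$ and $w'$ appears in the maximum for $\tilde w$, then $\min\{w,w'\}$ appears in the maximum for $w$.

\begin{definition}
A region $U$ is \emph{informative} if $\varepsilon^*(W(U))\le n^{-2\gamma}$. Let $f(a)$ be the probability that a fixed region of volume $a$ is uninformative.
\end{definition}

By monotonicity, every subregion of an uninformative region is uninformative.

\begin{lemma}\label{lem:rates}
\begin{enumerate}
\item[(a)] Uniformly over regions $U$ of volume $a\le\nu$,
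\[
\E\,\varepsilon^*(W(U))\le n^{o(1)}\big(\err(a)+n^{-3}\big),\qquad f(a)\le n^{2\gamma+o(1)}\big(\err(a)+n^{-3}\big).
\]
\item[(b)] Let $U\subset\Ball(u,1)$. Condition on the locations and on the labels of $V(U)\setminus\{u\}$, and suppose their count vector $w$ has $\|w\|_1\le\Delta L$. Then $U$ misleads $u$ with probability at most $n^{-\gamma+o(1)}$, and fails to secure $u$ with probability at most $n^{\gamma+o(1)}\varepsilon^*(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bs$ be the sample of Definition~\ref{def:genie}, and let $\psi$ be an optimal estimator of $X$ from it. Couple $\bs$ as above with a sample $\bar\bs$ whose observations follow $\bar P$. The two differ in more than $M$ entries with probability at most $(\lambda\nu Ln^{-\beta})^M\le n^{-3}$. By Lemma~\ref{lem:stable}(a), and \eqref{eq:delete} applied conditionally on $X$,
\[
\bP\big(\psi^{(M)}(\bar\bs)\ne X\big)\le L^{O(1)}\err(a)+n^{-3}.
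\]
Changing the law of $X$ from $\pi$ to $\bar\pi$ at most doubles this probability. The result is an upper bound on the optimal error $\E\,\varepsilon(W(U))$. By \eqref{eq:delete} again, $\E\,\varepsilon^*(W(U))\le L^{O(1)}\E\,\varepsilon(W(U))$. The bound on $f$ follows from Markov's inequality.

(b) Fix one of the $L^{O(1)}$ sets $S$, and let $w'$ be the count vector after deleting it. At the cost of a factor $2$, assume $\xs(u)\sim\bar\pi$. Then $\varphi$ thresholds the true posterior $\Pi$, so it returns a wrong label with probability at most $n^{-\gamma}$. Moreover,
\[
\E[1-\Pi(\xs(u))]=\E\Big[1-\sum_i\Pi(i)^2\Big]\le2\,\E\big[1-\max_i\Pi(i)\big]=2\varepsilon(w').
\]
By Markov's inequality, $\varphi$ fails to return $\xs(u)$ with probability at most $2n^\gamma\varepsilon(w')$. Now sum over $S$.
\end{proof}

For a cell $C$, Proposition~\ref{prop:ch} and \eqref{eq:chi} give $\err(\chi)\le n^{\alpha-40\beta}$. Therefore
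\begin{equation}\label{eq:cell}
\E\,\varepsilon^*(W(C))\le n^{-39\beta},\qquad f(\chi)\le n^{-39\beta}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:seed}}

We need a quantitative identifiability statement for mixtures of product measures. The use of conditionally independent views to identify a mixture is classical; see \cite{AMR}.

\begin{lemma}\label{lem:mixture}
For $i\in[k]$, let $\mu_i$ and $\mu_i'$ be product probability measures on $\mathcal Y_1\times\mathcal Y_2$, and let $5\xi<\pi_{\min}$. Suppose that $\TV(\sum_i\pi_i\mu_i,\sum_i\pi_i\mu'_i)\le\xi$, and that there are maps $A_s\colon\mathcal Y_s\to[k]$ with $\mu_j'(A_s\ne j)\le\xi$ for all $j$ and $s=1,2$. Then some permutation $\sigma$ satisfies
\[
|\pi_i-\pi_{\sigma(i)}|\le5\xi,\qquad\TV(\mu_i,\mu'_{\sigma(i)})\le10\xi/\pi_{\min}\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Let $X,X'\sim\pi$, $Y\sim\mu_X$ and $Y'\sim\mu'_{X'}$. We have $\bP(A_1(Y')\ne A_2(Y'))\le2\xi$, so $\bP(A_1(Y)\ne A_2(Y))\le3\xi$. Let $\sigma(i)$ be a most likely value of $A_1$ under $\mu_i$. Since $A_1$ and $A_2$ are independent under $\mu_i$, we have $\mu_i(A_1=A_2)\le\mu_i(A_1=\sigma(i))$. Hence $\bP(A_1(Y)\ne\sigma(X))\le3\xi$.

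Passing through $(A_1(Y),Y)$ and $(A_1(Y'),Y')$, we see that the laws of $(\sigma(X),Y)$ and $(X',Y')$ are within $3\xi+\xi+\xi=5\xi$ in total variation. As $5\xi<\pi_{\min}$, the map $\sigma$ is onto, and so is a permutation. Thus $|\pi_i\mu_i(F)-\pi_{\sigma(i)}\mu'_{\sigma(i)}(F)|\le5\xi$ for every event $F$, which gives both bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seed}]
\emph{Step 1: the truth is a separating candidate.} The mean of $|V(C_0)|$ is $\lambda\chi L\ge40\beta(\lambda\nu/\delta)L$, while $m\le(2\alpha+o(1))(\lambda\nu/\delta)L$. So $V_0$ exists with high probability. Let $g$ be the true labeling of $V_0$. By \eqref{eq:half} and the Bhattacharyya bound, a given vertex of $V_1$ is mislabeled with probability at most $k(1-D/2)^m\le L^{-2}$. Hence $x^g=\xs$ on $V_1$ with high probability.

By Lemma~\ref{lem:rates}(b) and \eqref{eq:cell}, the probability that $\mathcal E$ holds and some $u\in V_t$, $t\ge2$, is not secured by $C_{t-1}$ is at most $Tn^{\gamma-39\beta+o(1)}=o(1)$. By Lemma~\ref{lem:ideal}, with high probability
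\begin{equation}\label{eq:truechain}
\Dec(u,V_{t-1},\xs)=\xs(u)\qquad\text{for all }2\le t\le T\text{ and }u\in V_t,
\end{equation}
and so $x^g=\xs$ on the whole chain. Finally, by \eqref{eq:half} and \eqref{eq:chi},
\[
\E\prod_{v\in V_t}\Aff(P_{i,\xs(v)},P_{j,\xs(v)})\le e^{-\lambda\chi LD/2}\le n^{-20\beta}.
\]
Thus $\xs$ fails to be separating with probability at most $Tk^2n^{-15\beta}=o(1)$. In particular, with high probability every $V_t$ is nonempty and $\Lambda(x')\ge\Lambda(\xs)>0$.

\emph{Step 2: most predictions of $x'$ are accurate.} We use a sequential form of the standard square-root likelihood ratio argument (cf.\ \cite{BC}). Condition on locations for which every $V_t$ is nonempty. Let $\mathcal F_t$ be generated by the labels and observations within $V_0\cup\dots\cup V_t$. For fixed $g$, the prediction $Q_t^{x^g}$ and the number $a_t^g=\Aff(Q_t^{x^g},Q_t^{\xs})$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the vectors $(Y_{uv})_{v\in V_t^-}$, $u\in V_t$, are i.i.d.\ with law $Q_t^{\xs}$. So the $t$-th factor of $\sqrt{\Lambda(x^g)/\Lambda(\xs)}$ has conditional mean $(a_t^g)^{|V_t|}\le e^{-(1-a_t^g)}$. It follows that
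\[
\E\bigg[\sqrt{\frac{\Lambda(x^g)}{\Lambda(\xs)}}\,\exp\Big(\sum_{t=3}^T(1-a_t^g)\Big)\bigg]\le1.
\]
With probability at least $1-1/L$, the quantity in brackets is at most $Lk^m$ for all $g$ simultaneously. Together with Step 1, this gives
\[
\sum_{t=3}^T\big(1-\Aff(Q_t^{x'},Q_t^{\xs})\big)\le\log(Lk^m)=O(L^2).
\]
Let $\xi=n^{-4\beta}$, and call $t\in\{3,\dots,T\}$ \emph{good} if $\TV(Q_t^{x'},Q_t^{\xs})\le\xi$. All but $O(L^2n^{8\beta})$ times are good. Let $h=\lceil n^\beta\rceil$. Since $\tau$ is independent of the data and $hL^2n^{8\beta}=o(T)$, with high probability all of $\tau-h,\dots,\tau$ are good. Also, some community is missing from $V_{\tau-h}\cup\dots\cup V_{\tau-1}$ with probability at most $k\exp(-\lambda\chi Lh\pi_{\min})=o(1)$. We work on these high-probability events.

\emph{Step 3: accurate predictions force a symmetry.} Let $t$ be good. Apply Lemma~\ref{lem:mixture} to
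\[
\mu_i=\bigotimes_{v\in V_t^-}P_{i,\xs(v)},\qquad\mu'_i=\bigotimes_{v\in V_t^-}P_{i,x'(v)},
\]
with the two factors indexed by $V_{t-2}$ and $V_{t-1}$. For $A_1$ and $A_2$, take the maximum likelihood estimators for the family $(\mu_j')$ on the two factors. As $x'$ is separating, they err with probability at most $kn^{-5\beta}\le\xi$. Since $10\xi/\pi_{\min}\le\zeta$, we obtain a permutation $\sigma_t$ with $|\pi_i-\pi_{\sigma_t(i)}|\le\zeta$ and $\TV(\mu_i,\mu'_{\sigma_t(i)})\le\zeta$. Taking marginals and using the definition of the rounding,
\begin{equation}\label{eq:match}
\bar\pi_{\sigma_t(i)}=\bar\pi_i,\qquad\bar p_{\sigma_t(i),x'(v)}=\bar p_{i,\xs(v)}\qquad\text{for all }i\in[k],\ v\in V_t^-.
\end{equation}
By \eqref{eq:equiv} and \eqref{eq:truechain}, it follows that $x'=\sigma_t\circ\xs$ on $V_t$.

Suppose that $t+1$ is also good. The set $V_{t-1}$ lies in both $V_t^-$ and $V_{t+1}^-$. Hence $\bigotimes_{v\in V_{t-1}}P_{j,x'(v)}$ is within $\zeta$ of $\bigotimes_{v\in V_{t-1}}P_{i,\xs(v)}$ both for $j=\sigma_t(i)$ and for $j=\sigma_{t+1}(i)$. The measures for these two values of $j$ have affinity at least $1-2\zeta$, so separation forces $\sigma_t(i)=\sigma_{t+1}(i)$.

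Thus $\sigma_{\tau-h}=\dots=\sigma_\tau=:\sigma$. Given $j\in[k]$, choose $v\in V_t$ with $\tau-h\le t<\tau$ and $\xs(v)=j$. Then $x'(v)=\sigma(j)$, and \eqref{eq:match} at time $t+1$ gives $\bar p_{\sigma(i)\sigma(j)}=\bar p_{ij}$ for all $i$. So $\sigma$ is a symmetry, and $x'=\sigma\circ\xs$ on $V_\tau$.
\end{proof}

\subsection{Propagation}

\begin{lemma}\label{lem:prop}
With high probability, the following hold.
\begin{enumerate}
\item[(a)] In every finished block, $\widehat x$ differs from $\sigma\circ\xs$ on at most $2M$ vertices.
\item[(b)] If $B$ is unfinished at the end of Phase I, then $U_B$ is uninformative.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a block $B$ and a union $U$ of blocks in $N(B)$. There are $O(n)$ such pairs. Condition on locations with at most $\Delta L$ vertices in each unit ball, and on the labels in $U$. The labels and ideal samples of the vertices of $B$ are then independent from vertex to vertex. By Lemma~\ref{lem:rates}(b), $U$ misleads at least $M$ of these vertices with probability at most
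\[
\big(\Delta L\,n^{-\gamma+o(1)}\big)^M\le n^{-4+o(1)}.
\]
If $U$ is informative, the same bound holds for the event that it fails to secure at least $M$ of them. With high probability neither event occurs for any pair $(B,U)$, and $\mathcal E$ and the conclusion of Proposition~\ref{prop:seed} hold.

We prove (a) by induction on the order in which blocks are finished. It holds in $C_\tau$. Whenever a block $B$ is tested, $U_B$ contains at most $2KM$ errors, so Lemma~\ref{lem:ideal} applies. The decoder therefore returns a wrong label for fewer than $M$ vertices of $B$. If $B$ is finished, abstentions add at most $M$ errors, which proves (a). If $U_B$ is informative, the decoder abstains on fewer than $M$ vertices, which proves (b).
\end{proof}

Next we show that propagation reaches all but small, scattered sets. Let $K_0=\lceil1/\beta\rceil$, $K_1=\lceil5\sqrt d\rceil+1$ and $H=2K_1K_0^d+1$. A \emph{window} is a cube of $H^d$ cells.

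\begin{lemma}\label{lem:window}
With high probability, at the end of Phase I, every window has at most $K_0^d$ cells that contain an unfinished block, and windows without uninformative cells have none.
\end{lemma}

\begin{proof}
By \eqref{eq:cell}, cells are uninformative independently with probability at most $n^{-39\beta}$. By a union bound, with high probability every window has at most $K_0$ uninformative cells.

A \emph{slice} of a window is the set of its cells that share the value of one coordinate. Call a slice \emph{clean} if all its cells are informative, and let $\Gamma(\mathcal W)$ be the union of the clean slices of a window $\mathcal W$. In each direction, at most $K_0$ slices are not clean. Hence $\mathcal W\setminus\Gamma(\mathcal W)$ has at most $K_0^d$ cells.

Each slice is connected through faces, slices in different directions intersect, and every direction has a clean slice. Since $d\ge2$, the set $\Gamma(\mathcal W)$ is connected. Two windows that differ by a shift of one cell share $H-1>K_0$ slices, and hence share a clean one. So $\Gamma=\bigcup_{\mathcal W}\Gamma(\mathcal W)$ is a connected set of informative cells. With high probability, the window centered at $C_\tau$ has no uninformative cell, and then $C_\tau$ belongs to $\Gamma$.

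Suppose all blocks of an informative cell $C$ are finished. Every block $B$ of an adjacent cell then has $U_B\supset C$, so it is finished by Lemma~\ref{lem:prop}(b). Starting from $C_\tau$, we conclude that all blocks of $\Gamma$ are finished. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:almost}]
A given window contains an uninformative cell with probability $o(1)$. By Markov's inequality and Lemma~\ref{lem:window}, with high probability only $o(n/L)$ cells contain an unfinished block. On $\mathcal E$, they hold $o(n)$ vertices. By Lemma~\ref{lem:prop}(a), the finished blocks hold $O(n/L)$ errors in total. Finally, $|V|=(1+o(1))\lambda n$ with high probability.
\end{proof}

\section{Proof of the exact recovery threshold}\label{sec:exact}

\subsection{Proof of Proposition~\ref{prop:all}}

We now use \eqref{eq:above}, with $\alpha=\alpha_0$. It gives $\err(\nu)\le n^{-1-5\gamma}$ and, by Proposition~\ref{prop:ch}, $\err(a)\le n^{2\alpha-a/\nu}$ for $a\le\nu$. Lemma~\ref{lem:rates}(a) yields $f(\nu)\le n^{-1-2\gamma}$ and
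\begin{equation}\label{eq:crude}
f(a)\le n^{5\alpha-a/\nu}\qquad(0\le a\le\nu).
\end{equation}
An uninformative region remains uninformative when a region without vertices is added to it. So $f(\nu)\ge f(a)n^{-\lambda(\nu-a)}$, and therefore
\begin{equation}\label{eq:fine}
f(a)\le n^{-1-2\gamma+\lambda(\nu-a)}\qquad(0\le a\le\nu).
\end{equation}

We must exclude small unfinished sets. They play the role of small components in the connectivity of random geometric graphs \cite{Penrose}, and of islands in geometric bootstrap percolation \cite{FS}. The bound \eqref{eq:crude} loses a fixed power of $n$, and is too weak for sets of very small diameter. For these we use the following theorem of Nourdin, Peccati and Yang, stated for a finite ground space.

\begin{theorem}[{\cite[Theorem 1.4]{NPY}}]\label{thm:npy}
Let $W$ be a finite vector of independent Poisson variables, and let $0<\rho\le1$. Form $W'$ by keeping each point counted by $W$ independently with probability $\rho$, and adding an independent Poisson vector of mean $(1-\rho)\E W$. If $F\ge0$ is nonincreasing and $p>1$, then
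\[
\big\|\E[F(W')\mid W]\big\|_{1+(p-1)/\rho}\le\|F(W)\|_p.
\]
\end{theorem}

\begin{lemma}\label{lem:hyper}
Let $U$ and $U'$ have volume $a$, and let $U\cap U'$ have volume $\rho a>0$. The probability that both are uninformative is at most $f(a)^{1+(1-\rho)/4}$.
\end{lemma}

\begin{proof}
The pair $(W(U),W(U'))$ is distributed as $(W,W')$ in Theorem~\ref{thm:npy}, and $F=\mathbf 1\{\varepsilon^*>n^{-2\gamma}\}$ is nonincreasing. Take $p=1+\sqrt\rho$, whose conjugate exponent is $1+(p-1)/\rho$. By H\"older's inequality and the theorem, $\E[F(W)F(W')]\le\|F(W)\|_p^2=f(a)^{2/(1+\sqrt\rho)}$. Finally, $2/(1+\sqrt\rho)\ge1+(1-\rho)/4$.
\end{proof}

\begin{lemma}\label{lem:island}
Let $A$ be a fixed nonempty union of closed blocks in one window. The probability that $\Ball(y,\varrho)\setminus A$ is uninformative for every $y\in A$ is at most $n^{-1-\gamma}$.
\end{lemma}

\begin{proof}
Identify a neighborhood of the window with a subset of $\R^d$. Let $r$ be the diameter of $A$, attained at $y,z\in A$.

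\emph{Case 1: $r\le r_0$.} Let $c$ be the midpoint of $y$ and $z$. Since $3r/2<1/2\le\varrho$, we have $A\subset\Ball(c,r)\subset\Ball(y,\varrho)\cap\Ball(z,\varrho)$. On the event in question, both
\[
U=\Ball(y,\varrho)\setminus\Ball(c,r)\qquad\text{and}\qquad U'=\Ball(z,\varrho)\setminus\Ball(c,r)
\]
are uninformative. They overlap, and each has volume $a=\nu(\varrho^d-r^d)$. Since $d\ge2$, \eqref{eq:alpha0} gives $\lambda\nu r^d\le r/16$. By \eqref{eq:fine} and \eqref{eq:J},
\[
f(a)\le n^{-(1+\gamma-r/16)}.
\]
The intersection of the two balls of radius $\varrho$ consists of two caps, each cut at distance $r/2$ from a center. So $U\setminus U'$ has the volume of a central slab of width $r$ in such a ball. Cross-sections of a ball shrink away from its center, so this volume is at least $(r/2\varrho)\nu\varrho^d\ge ra/2$. By Lemma~\ref{lem:hyper}, the probability is at most
\[
n^{-(1+\gamma-r/16)(1+r/8)}\le n^{-1-\gamma}.
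\]

\emph{Case 2: $r>r_0$.} Let $e=(z-y)/r$. The set $A$ lies in the slab $\{x:0\le\langle x-y,e\rangle\le r\}$. Let $U_1$ and $U_2$ be the open half-balls of radius $\varrho$ at $y$ and $z$ that face away from the slab. Choose a unit vector $e'\perp e$, and let $w$ maximize $\langle\cdot,e'\rangle$ on $A$. One face of the slab is at distance at least $r/2$ from $w$. With the sign that points toward this face, the quarter-ball
\[
U_3=\{x:\|x-w\|<r_0/2,\ \langle x-w,e'\rangle>0,\ \pm\langle x-w,e\rangle>0\}
\]
lies inside the slab and avoids $A$. The regions $U_1,U_2,U_3$ are disjoint, and on the event in question all three are uninformative. Their total volume is
\[
\nu\big(\varrho^d+(r_0/2)^d/4\big)\ge\nu(1-\alpha+17\alpha),
\]
by \eqref{eq:J} and \eqref{eq:alpha0}. By independence and \eqref{eq:crude}, the probability is at most $n^{15\alpha-1-16\alpha}\le n^{-1-\gamma}$.
\end{proof}

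\begin{proof}[Proof of Proposition~\ref{prop:all}]
There are $O(n)$ sets $A$ as in Lemma~\ref{lem:island}. So with high probability its event occurs for none of them, and the conclusions of Lemmas~\ref{lem:prop} and~\ref{lem:window} hold.

Suppose that some block is unfinished at the end of Phase I. Link two unfinished blocks if their distance is at most $1$, and let $A$ be the union of the blocks in one connected component. The cells containing two linked blocks have indices that differ by at most $K_1$ in each coordinate. If the blocks of $A$ lay in more than $K_0^d$ cells, then exploring from one of these cells would find $K_0^d+1$ of them in the window centered there. This contradicts Lemma~\ref{lem:window}. So they lie in at most $K_0^d$ cells, and $A$ is contained in a window.

Let $y$ belong to a block $B$ of $A$. Any other block that meets $\Ball(y,\varrho)$ belongs to $N(B)$, because blocks have diameter at most $(1-\varrho)/2$. Such a block is either finished or part of $A$. Hence $\Ball(y,\varrho)\setminus A\subset U_B$, which is uninformative by Lemma~\ref{lem:prop}(b). So the event of Lemma~\ref{lem:island} occurs for $A$, a contradiction. Every block is therefore finished, and Lemma~\ref{lem:prop}(a) bounds the errors.
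\end{proof}

\subsection{Refinement and running time}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Count the vertices $u$ that see at most $\Delta L$ others and are not secured by $\Ball(u,1)$. By the Mecke formula \cite[Theorem 4.1]{LP}, Lemma~\ref{lem:rates} and \eqref{eq:above}, their expected number is at most
\[
\lambda n\cdot n^{\gamma+o(1)}\big(n^{-1-5\gamma}+n^{-3}\big)=o(1).
\]
So with high probability every $u$ is secured by $\Ball(u,1)$. By Proposition~\ref{prop:all}, every unit ball contains at most $2KM$ errors of $\widehat x$. Lemma~\ref{lem:ideal} now gives $\widetilde x=\sigma\circ\xs$.

On $\mathcal E$, one call to the decoder takes time $kL^{O(1)}$, by enumeration of $S$ and $S'$. Each block is tested at most $K+1$ times, so there are $O(n)$ calls outside \texttt{Seed}. Rounding takes time $O(k^4)=o(n)$. Each of the $k^m$ candidates in \texttt{Seed} takes time $Tk^2L^{O(1)}\le\sqrt n$, and $m=O(\log k+\log L)$. This gives the stated bound.

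If $k$ is bounded, then \texttt{Seed} takes time $o(n)$, and it suffices to replace $\varphi^{(R)}$ by a rule that takes time $O(L)$. For $i\ne j$, list the numbers $\log(\bar p_{iz_v}(y_v)/\bar p_{jz_v}(y_v))\in[-\infty,\infty]$, with $0/0=1$. Discard the $R$ largest and the $R$ smallest, and let $\ell_{ij}$ be $\log(\bar\pi_i/\bar\pi_j)$ plus the sum of the rest. Return $i$ if $\ell_{ij}$ is defined and exceeds $\log(n^\gamma-1)$ for all $j\ne i$, and abstain if there is no such $i$. Since $\ell_{ij}=-\ell_{ji}$, this rule is well defined, and it satisfies \eqref{eq:equiv}.

Suppose its input differs from an ideal sample of $u$ in at most $R$ entries. The trimmed sum is nondecreasing in each term. Replacing the differing terms by $-\infty$ shows that $\ell_{\xs(u),j}$ is at least the log posterior ratio of $\xs(u)$ to $j$ for the ideal sample with some set of at most $2R$ entries deleted. So a secured vertex is decoded correctly. A wrong label can be returned only if some such deletion leaves $\xs(u)$ with posterior mass below $n^{-\gamma}$. Take this as the new meaning of ``misleads.'' It has probability at most $2kn^{-\gamma}L^{O(1)}$, so Lemmas~\ref{lem:ideal} and~\ref{lem:rates} remain valid. The proofs use no other property of the decoder.
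\end{proof}

\subsection{Impossibility}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $N=\Theta(n/L)$ balls $U_1,\dots,U_N$ of volume $1/(\lambda L)$, with centers more than $4$ apart. Call a vertex \emph{lone} if it is the only vertex in some $U_j$. Reveal the labels of all other vertices. With probability at least $1-ke^{-\lambda n\pi_{\min}/2}=1-o(1)$, every community has a member outside these balls. On that event, an estimate that is correct up to a permutation can be corrected using the revealed labels. It therefore suffices to bound the probability of guessing all lone labels.

No two lone vertices are visible to each other, so their labels are independent given $G$ and the revealed labels. Let $s_j$ be the largest posterior mass for the lone vertex of $U_j$, with $s_j=1$ if there is none. The optimal success probability is $\E\prod_js_j$. The $s_j$ depend on disjoint regions, so they are independent.

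Each $U_j$ holds a lone vertex with probability $1/e$. Given this, the vertices it sees form a Poisson process on a region of volume $\nu-1/(\lambda L)$. Since $\err$ is nonincreasing, $\E s_j\le1-\err(\nu)/e$. Hence
\[
\E\prod_js_j\le\exp\big(-Nn^{-I_n}/e\big),
\]
which tends to $0$ when $\limsup I_n<1$.
\end{proof}

\section{Conclusion}

We have shown that the genie-aided estimator determines the exact recovery threshold of the GHCM in dimension $d\ge2$, for arbitrary observation distributions and polynomially many communities. The CH threshold is the special case in which all prior masses are $n^{-o(1)}$.

Several questions remain open. The constant $\alpha_0$ is small, and we do not know the largest exponent for which Theorem~\ref{thm:main} holds. When $\log k\gg\sqrt{\log n}$, the exhaustive search in \texttt{Seed} takes superpolynomial time, although every other step is polynomial. Can this search be avoided? Finally, we have not treated the critical case $I_n\to1$ or the distance-dependent model of \cite{GJ,HOS}. The latter needs a substitute for Lemma~\ref{lem:hyper}, which uses the fact that the information in a region depends only on its label counts.

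\end{document}
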